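\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[hidelinks]{hyperref}
\newtheorem{problem}{\upshape\bfseries Problem}
\newtheorem{lemma}{\upshape\bfseries Lemma}
\newtheorem{theorem}{\upshape\bfseries Theorem}
\newtheorem{proposition}{\upshape\bfseries Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\title{Finite-Sample Accuracy of Posterior-Weighted Online Dynamics Learning
from a Single Supermartingale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online learner that weights each observation according to its own
prediction error is difficult to analyze, because the weighted noise is not
centered. Zhang \emph{et al.} recently bounded the error of such a learner,
designed for legged loco-manipulation, by $\mathcal{O}(\sqrt{\log N/N})$
after $N$ samples. Their proof combines estimates of the posterior weights,
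coordinatewise concentration, a union bound, and an induction that absorbs
the bias. We give a shorter proof in which one inequality replaces these
steps. Taylor's formula and convexity show that a rescaled exponential of the
squared error is a supermartingale, and Ville's inequality then gives the
bound for all sample sizes at once. The argument holds for arbitrary weights
in $[0,1]$ and removes the original assumption of bounded iterates.
A separate example shows that the conditional-bias assumption, which appears
in the original proof but not in the original statement, cannot be omitted.
\end{abstract}

\section{Introduction}
\IEEEPARstart{P}{osterior} weighting protects an online dynamics model from
atypical observations, but it also couples the noise to the estimation error.
The weight of a sample depends on its distance from the current prediction.
An inaccurate prediction therefore favors the samples that agree with it, and
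the resulting bias enters every later estimate. The present paper asks:
\emph{Can the noise and this feedback be controlled together, in one step and
without analyzing the weights?}

The learner under study was introduced by Zhang, Xia, Zhang, Shao, Li, and
Liu \cite{zhang2026} to predict the floating-base motion of a legged
manipulator under a frozen locomotion policy. It applies weighted recursive
least squares to random Fourier features (RFFs) under contaminated Gaussian
noise. Their main result \cite[Theorem~1]{zhang2026} bounds the uniform
prediction error by $\mathcal{O}(\sqrt{\log(N+1)/(N+1)})$. The proof first
writes the error in information form and then proceeds in four stages.
Determinant and eigenvalue estimates show that the weights decay at a
Gaussian rate. This decay and an assumed bound on the iterates make the
weighted noise bounded. The Azuma--Hoeffding inequality is applied to its
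centered coordinates, with a union bound over coordinates and times. Finally,
an induction solves a recursive inequality for the accumulated bias.

Here the information form is retained, and all four stages are replaced by a
one-step estimate. In information form the error is a random walk with
sub-Gaussian steps. When its squared length is divided by time, the growth of
the denominator outweighs the bias, and the remaining margin absorbs the
linear fluctuation of the next step. No decay of the weights is needed, and
the bias is never summed over time.

Three contributions are made:
\begin{enumerate}
\item The bound of \cite{zhang2026} is derived from a single supermartingale.
It holds uniformly over inputs and sample sizes, with the same logarithmic
dependence on the confidence level and for the same range of excitation and
bias constants.
\item The assumption of bounded iterates is removed, along with the explicit
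dependence of the bound on the number of features. Every weighting rule with
values in $[0,1]$ is covered.
\item The remaining bias assumption is shown to be indispensable. Under
persistent excitation alone, the error can stay above $\frac12(N+1)^{-1/4}$.
This example plays no part in the proof of the bound.
\end{enumerate}

\section{Related Work}
\subsection{Residual-Dependent Weighting}
Reweighted estimators can retain the error of the estimate from which their
weights are computed. He and Portnoy \cite{he1992} showed that least squares,
applied after rejecting large residuals, converges no faster than the initial
fit. In the recursive setting, \cite{zhang2026} limits this effect by
requiring the ratio of the bias and excitation constants to be below $1/2$.
The same threshold separates diffusive from superdiffusive behavior for the
elephant random walk, whose drift is proportional to position divided by time
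\cite{schutz2004,bercu2018}. The model, the hypotheses, and the
information-form identity used below all come from \cite{zhang2026}, which
contains the only earlier proof of the theorem known to us.

\subsection{Time-Uniform Concentration of Recursive Algorithms}
The closest work in method is that of Chen, Maguluri, and Zubeldia
\cite{chen2025}. For contractive stochastic approximation, they exponentiate
a rescaled squared error, compensate it to obtain a supermartingale, and
apply Ville's inequality \cite{ville1939}. They also observe that a
sufficiently small bias proportional to the error can be tolerated. Their
strategy is the one adopted here. Other approaches join maximal inequalities
over successive time intervals \cite{pham2025}, or combine the
Azuma--Hoeffding inequality with an induction over good events
\cite{chandak2026}. Our Taylor estimate is a version of a standard
sub-Gaussian calculation \cite[Sec.~2.5]{vershynin2018}, and the first step
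of our example is an argument of Robbins--Siegmund type \cite{robbins1971}.

The analyses in \cite{chen2025,pham2025,chandak2026} concern deterministic
scalar step sizes that can be tuned. The present gain is a random matrix that
depends on the current noise. What is needed is a short one-step calculation
that involves no tuning and remains valid up to the threshold $1/2$.

\section{Problem Statement}\label{sec:problem}
Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Fix $D$
frequencies $\bm\omega_j$ and phases $\varphi_j$, and set
\begin{align*}
\bm\phi(\bm s)&=\sqrt{2/D}\,
[\cos(\bm\omega_j^\top\bm s+\varphi_j)]_{j=1}^{D},\\
\bm H(\bm s)&=\bm I_{n_d}\otimes\bm\phi(\bm s)^\top .
\end{align*}
On any input domain $\mathcal D$, we have
$B_H:=\sup_{\bm s\in\mathcal D}\|\bm H(\bm s)\|\le\sqrt2$. As in
\cite{zhang2026}, where $n_d=6$, the mean to be learned has an exact
representation $\bm\mu(\bm s)=\bm H(\bm s)\bm\theta^\star$.

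Transition $k\ge0$ supplies an input $\bm s_k$ and a residual $\bm d_k$. Let
$\mathcal F_k$ be generated by the earlier transitions, and write
$\E_k:=\E[\,\cdot\mid\mathcal F_k]$ and $\bm H_k:=\bm H(\bm s_k)$. Including
$\bm s_k$ in $\mathcal F_k$ throughout would change none of the proofs. The
contaminated Gaussian model is
\begin{subequations}\label{eq:model}
\begin{align}
\bm d_k&=\bm H_k\bm\theta^\star+\bm\varepsilon_k,\\
\bm\varepsilon_k\mid\mathcal F_k&\sim
(1-p)\mathcal N(\bm0,\bm\Sigma_0)+p\,\mathcal N(\bm0,\kappa\bm\Sigma_0),
\end{align}
\end{subequations}
where $\bm\Sigma_0\succ\bm0$, $\kappa>1$, and $0<p<1$. Let $L_H>0$ be a
constant with $\|\bm\Sigma_0^{-1/2}\bm H_k\|\le L_H$ for all $k$. The value
$\sqrt{2/\lambda_{\min}(\bm\Sigma_0)}$ is always admissible.

The learner \cite[Algorithm~1]{zhang2026} starts from $\bm\theta_0=\bm0$ and
$\bm P_0=\bm I$, although any fixed $\bm\theta_0$ and $\bm P_0\succ\bm0$ are
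allowed here. With $\bm e_k:=\bm d_k-\bm H_k\bm\theta_k$ and
$\bm A_k:=\bm H_k\bm P_k\bm H_k^\top$, it computes
\begin{subequations}\label{eq:learner}
\begin{align}
\bm K_k&=\gamma_k\bm P_k\bm H_k^\top(\bm\Sigma_0+\gamma_k\bm A_k)^{-1},\\
\bm\theta_{k+1}&=\bm\theta_k+\bm K_k\bm e_k,\\
\bm P_{k+1}&=(\bm I-\bm K_k\bm H_k)\bm P_k,
\end{align}
\end{subequations}
and predicts $\widehat{\bm\mu}_N(\bm s):=\bm H(\bm s)\bm\theta_N$. The weight
is the posterior probability of the narrow component,
\begin{equation}\label{eq:weight}
\gamma_k=\left[1+\frac{p\,\mathcal N(\bm e_k;\bm0,\bm A_k+\kappa\bm\Sigma_0)}
{(1-p)\,\mathcal N(\bm e_k;\bm0,\bm A_k+\bm\Sigma_0)}\right]^{-1}.
\end{equation}

Denote the parameter error, the information matrix, and the weighted noise by
\[
\bm\Delta_k:=\bm\theta_k-\bm\theta^\star,\quad
\bm V_k:=\bm P_k^{-1},\quad
\bm X_k:=\gamma_k\bm H_k^\top\bm\Sigma_0^{-1}\bm\varepsilon_k .
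\]
The statement of \cite[Theorem~1]{zhang2026} names only exact representation
and persistent excitation. Its precise hypotheses are given at the start of
its proof: for constants $\alpha>2\beta\ge0$ and $R<\infty$, and for all $k$,
\begin{subequations}\label{eq:hyp}
\begin{align}
\bm V_k&\succeq\alpha(k+1)\bm I &&\text{(excitation)},\label{eq:pe}\\
\|\E_k\bm X_k\|&\le\beta\|\bm\Delta_k\| &&\text{(conditional bias)},
\label{eq:bias}\\
\|\bm\Delta_k\|&\le R &&\text{(bounded iterates)}.\label{eq:bounded}
\end{align}
\end{subequations}
Only the first two are used here. Since they depend on the sample path, let
$\tau$ be the first $k\ge0$ at which \eqref{eq:pe} or \eqref{eq:bias} fails.
This is a stopping time, and $\tau=\infty$ whenever the hypotheses of
\cite{zhang2026} hold.

\begin{problem}[\mdseries Uniform Accuracy of the Weighted Learner]\itshape
Given $\delta\in(0,1)$, show that with probability at least $1-\delta$ the
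prediction error is $\mathcal O(\sqrt{\log(N+1)/(N+1)})$, simultaneously for
all $\bm s\in\mathcal D$ and $1\le N<\tau$.
\end{problem}

\section{Method}
\subsection{Additive Error Recursion}
Multiplying the error by the information matrix removes the random gain from
the recursion. The increments that remain inherit the Gaussian tails of the
noise, simply because $0\le\gamma_k\le1$.

\begin{lemma}[\mdseries Information Form]\label{lem:walk}\itshape
Under \eqref{eq:model} and \eqref{eq:learner}, every $\bm P_k$ is positive
definite, and
\begin{equation}\label{eq:walk}
\bm V_{k+1}\bm\Delta_{k+1}=\bm V_k\bm\Delta_k+\bm X_k .
\end{equation}
Moreover, for $\sigma:=2L_H\sqrt{\kappa n_d}$,
\begin{equation}\label{eq:moment}
\E_k\exp(\|\bm X_k\|^2/\sigma^2)\le2 .
\end{equation}
\end{lemma}

\subsection{Exponential Potential}
Before time $\tau$, the drift of the walk \eqref{eq:walk} is at most
$\beta/\alpha$ times its length divided by $k+1$. The margin between
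$\beta/\alpha$ and $1/2$ sets the scale of the potential
\begin{equation}\label{eq:potential}
F_k:=\exp\!\left(\frac{\lambda\|\bm V_k\bm\Delta_k\|^2}{\sigma^2(k+1)}\right),
\qquad \lambda:=\frac{\alpha-2\beta}{4\alpha}.
\end{equation}

\begin{lemma}[\mdseries One-Step Growth of the Potential]\label{lem:step}
\itshape On the event $\{k<\tau\}$,
\begin{equation}\label{eq:step}
\E_kF_{k+1}\le\frac{k+3}{k+2}\,F_k .
\end{equation}
\end{lemma}

By Lemma~\ref{lem:step}, the process $F_k/(k+2)$ stopped at $\tau$ is a
nonnegative supermartingale. Ville's inequality \cite{ville1939} states that
any nonnegative supermartingale $M_k$ with a constant initial value $M_0>0$
satisfies
\begin{equation}\label{eq:ville}
\Pr\Bigl(\sup_{k\ge0}M_k\ge M_0/\delta\Bigr)\le\delta .
\end{equation}
The error bound follows by taking logarithms.

\begin{theorem}[\mdseries Finite-Sample Accuracy without Bounded Iterates]
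\label{thm:main}\itshape
Consider \eqref{eq:model} and \eqref{eq:learner} with the weights
\eqref{eq:weight}, or with any $\mathcal F_{k+1}$-measurable weights
$\gamma_k\in[0,1]$. Let $\alpha>2\beta\ge0$ and $\delta\in(0,1)$. With
probability at least $1-\delta$, every $N<\tau$ satisfies
$\|\bm\Delta_N\|\le C_N/\sqrt{N+1}$ and
\begin{equation}\label{eq:main}
\sup_{\bm s\in\mathcal D}\|\widehat{\bm\mu}_N(\bm s)-\bm\mu(\bm s)\|
\le\frac{B_HC_N}{\sqrt{N+1}},
\end{equation}
where
\begin{equation}\label{eq:constant}
C_N^2:=\frac{\|\bm V_0\bm\Delta_0\|^2}{\alpha^2}
+\frac{4\sigma^2}{\alpha(\alpha-2\beta)}\log\frac{N+1}{\delta}.
\end{equation}
In particular, on this event, if \eqref{eq:pe} and \eqref{eq:bias} hold for
all $k$, the error is $\mathcal O(\sqrt{\log(N+1)/(N+1)})$ for all $N\ge1$.
\end{theorem}

Theorem~\ref{thm:main} contains \cite[Theorem~1]{zhang2026} with the
hypotheses under which it is proved there. The explicit estimate in that
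proof is also recovered. It has the form \eqref{eq:main} with $C_N$ replaced
by
\begin{equation}\label{eq:old}
\frac{a_0+B_X\sqrt{2Dn_d\log\bigl(2Dn_d(N+1)^2/\delta\bigr)}}{\alpha-2\beta},
\end{equation}
where $a_0\ge\|\bm V_0\bm\Delta_0\|$ and $B_X$ is a bound on $\|\bm X_k\|$.
Our argument uses $\sigma$ only through \eqref{eq:moment}. Whenever such a
bound $B_X$ is available, one may therefore take $\sigma^2=B_X^2/\log2$.
Since $4/\log2<12\le2Dn_d$ for $n_d=6$, the resulting $C_N$ is at most
\eqref{eq:old}.

\subsection{Role of the Conditional Bias}
Because \eqref{eq:bounded} can be dropped, it is natural to ask whether
\eqref{eq:bias} can be dropped as well, as the wording of
\cite[Theorem~1]{zhang2026} would suggest. The answer is negative.

\begin{proposition}[\mdseries Slow Learning under Persistent Excitation]
\label{prop:slow}\itshape
For every $n_d\ge1$, there are $\alpha>0$ and an instance of
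\eqref{eq:model}--\eqref{eq:weight}, with $\bm\theta_0=\bm0$ and
$\bm P_0=\bm H_k=\bm I$, such that with probability greater than $1/2$,
condition \eqref{eq:pe} holds for all $k$ and
\[
\sup_{\bm s\in\mathcal D}\|\widehat{\bm\mu}_N(\bm s)-\bm\mu(\bm s)\|
\ge\tfrac12(N+1)^{-1/4}\quad\text{for all }N\ge0 .
\]
\end{proposition}

In Proposition~\ref{prop:slow}, the features are persistently exciting both
with and without the weights. The noise is dominated by the wide component,
so the samples that receive the most weight mainly confirm the current
estimate. Some hypothesis beyond excitation is thus required by the result
itself, whichever proof is used.

\section{Conclusion}
The finite-sample bound of \cite{zhang2026} was derived from the information
form, a one-step inequality, and Ville's inequality. The derivation requires
neither estimates of the posterior weights nor bounded iterates, and it
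contains no union bound or recursion for the accumulated bias.

The excitation and bias conditions remain assumptions on the trajectory, as
they are in \cite{zhang2026}. Proposition~\ref{prop:slow} uses a
contamination probability close to one. Whether the bias condition can be
removed under light contamination is not settled here.

\appendix
\begin{IEEEproof}[Proof of Lemma~\ref{lem:walk}]
Suppose $\bm P_k\succ\bm0$, and put
$\bm V:=\bm V_k+\gamma_k\bm H_k^\top\bm\Sigma_0^{-1}\bm H_k\succ\bm0$. From
$\bm V\bm P_k\bm H_k^\top
=\bm H_k^\top\bm\Sigma_0^{-1}(\bm\Sigma_0+\gamma_k\bm A_k)$, we obtain
\[
\bm V\bm K_k=\gamma_k\bm H_k^\top\bm\Sigma_0^{-1},\qquad
\bm V(\bm I-\bm K_k\bm H_k)=\bm V_k .
\]
Thus $\bm V\bm P_{k+1}=\bm I$, that is, $\bm V_{k+1}=\bm V$. Multiplying
$\bm\Delta_{k+1}=(\bm I-\bm K_k\bm H_k)\bm\Delta_k+\bm K_k\bm\varepsilon_k$
by $\bm V$ gives \eqref{eq:walk}.

Next, $\|\bm X_k\|^2\le L_H^2\|\bm\Sigma_0^{-1/2}\bm\varepsilon_k\|^2$, and
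the last squared norm is conditionally a mixture of $\chi^2_{n_d}$ and
$\kappa\chi^2_{n_d}$. The left side of \eqref{eq:moment} is therefore at most
\[
\E\exp\frac{\chi^2_{n_d}}{4n_d}
=\Bigl(1-\frac1{2n_d}\Bigr)^{-n_d/2}\le\sqrt2,
\]
by Bernoulli's inequality.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:step}]
Write $t:=k+1$, $\bm y:=\bm V_k\bm\Delta_k/\sigma$, and
$\bm x:=\bm X_k/\sigma$. Define the $\mathcal F_k$-measurable quantities
$\bm g:=2\lambda\bm y/t$ and $m:=\lambda\|\bm y\|^2/t^2$. By \eqref{eq:walk},
\begin{equation}\label{eq:split}
\begin{aligned}
\log\frac{F_{k+1}}{F_k}
&=\frac{\lambda\|\bm y+\bm x\|^2}{t+1}-\frac{\lambda\|\bm y\|^2}{t}\\
&=\frac{t}{t+1}(\bm g^\top\bm x-m)+\frac1{t+1}\lambda\|\bm x\|^2 .
\end{aligned}
\end{equation}
Taylor's bound $\ee^r\le1+r+r^2\ee^{|r|}$, followed by
$w\ee^{w/2}\le\ee^w-1$ for $w\ge0$, gives
\begin{align*}
\ee^{\bm g^\top\bm x}
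&\le1+\bm g^\top\bm x
+\|\bm g\|^2\|\bm x\|^2\ee^{(\|\bm g\|^2+\|\bm x\|^2)/2}\\
&\le1+\bm g^\top\bm x+(\ee^{\|\bm g\|^2}-1)(\ee^{\|\bm x\|^2}-1).
\end{align*}
Here $\|\bm g\|^2=4\lambda m$. On $\{k<\tau\}$, conditions \eqref{eq:pe} and
\eqref{eq:bias} give $\|\E_k\bm x\|\le\beta\|\bm y\|/(\alpha t)$, so that
$\bm g^\top\E_k\bm x\le2\beta m/\alpha=(1-4\lambda)m$. Taking expectations
and using \eqref{eq:moment} and $0<4\lambda\le1$, we find
\[
\E_k\ee^{\bm g^\top\bm x}\le(1-4\lambda)m+\ee^{4\lambda m}\le\ee^m .
\]
Convexity of the exponential, applied to \eqref{eq:split}, now yields
\[
\frac{\E_kF_{k+1}}{F_k}
\le\frac{t\,\E_k\ee^{\bm g^\top\bm x-m}+\E_k\ee^{\lambda\|\bm x\|^2}}{t+1}
\le\frac{t+2}{t+1},
\]
which is \eqref{eq:step}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Neither lemma uses the formula \eqref{eq:weight}. Apply \eqref{eq:ville} to
$F_k/(k+2)$ stopped at $\tau$. With probability at least $1-\delta$, every
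$N<\tau$ satisfies $F_N\le F_0(N+2)/(2\delta)\le F_0(N+1)/\delta$, and hence
\[
\frac{\|\bm V_N\bm\Delta_N\|^2}{N+1}
\le\|\bm V_0\bm\Delta_0\|^2+\frac{\sigma^2}{\lambda}\log\frac{N+1}{\delta}
=\alpha^2C_N^2 .
\]
Both bounds follow, since
$\|\bm V_N\bm\Delta_N\|\ge\alpha(N+1)\|\bm\Delta_N\|$ and
$\widehat{\bm\mu}_N(\bm s)-\bm\mu(\bm s)=\bm H(\bm s)\bm\Delta_N$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:slow}]
Take $D=1$, $\bm\Sigma_0=\bm I$, $\|\bm\theta^\star\|=1$, and independent
noise with the mixture density $f$ of \eqref{eq:model}. Let every $\bm s_k$
be the same point of $\mathcal D$, at which $\bm\phi=1$. The prediction error
at that point is $\bm\Delta_k$. By the proof of Lemma~\ref{lem:walk},
$\bm V_k=v_k\bm I$ with $v_0=1$ and
\[
v_{k+1}=v_k+\gamma_k,\qquad
\bm\Delta_{k+1}=\bm\Delta_k+\gamma_k\bm e_k/v_{k+1}.
\]
Given $\mathcal F_k$, the innovation has density $f(\cdot+\bm\Delta_k)$.
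Equation \eqref{eq:weight} reads
$\gamma_k=[1+c_k\exp(q_k\|\bm e_k\|^2/2)]^{-1}$, where
\begin{align*}
c_k&=\frac p{1-p}\Bigl(\frac{1+1/v_k}{\kappa+1/v_k}\Bigr)^{n_d/2},\\
q_k&=\frac{\kappa-1}{(1+1/v_k)(\kappa+1/v_k)} .
\end{align*}
For $\kappa\ge3$, we have $1/4\le q_k\le1$ and
$\kappa^{-n_d/2}\le c_k(1-p)/p\le1$.

Let $\nu$ be the volume of the unit ball times
$\min_{\|\bm e\|\le3}f(\bm e)$, so that
$\Pr(\|\bm e_k\|\le1\mid\mathcal F_k)\ge\nu$ when $\|\bm\Delta_k\|\le2$. Put
\[
J:=\sup\|\nabla f\|\int\|\bm e\|\,\ee^{-\|\bm e\|^2/8}\,d\bm e .
\]
As $p\to1$, the ratio $\sup\|\nabla f\|/\min_{\|\bm e\|\le3}f$ tends to its
value for $\mathcal N(\bm0,\kappa\bm I)$, which is at most
$\kappa^{-1/2}\ee^{9/(2\kappa)}$, and the lower bound on $c_k$ tends to
infinity. We can thus fix $\kappa\ge3$ large, and then $p$ close to one, so
that
\begin{equation}\label{eq:choice}
J\le\nu/32,\qquad \gamma_k(1+\|\bm e_k\|)^2\le\varrho:=1/40
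\end{equation}
for all values of $\bm e_k$ and $v_k\ge1$. In particular, $c_k\ge1$.

First, the iterates are bounded with substantial probability. The factor
$\gamma_k/v_{k+1}$ is even in $\bm e_k$, and $f$ decreases radially. Pairing
$\bm e$ with $-\bm e$ gives
$\E_k[\gamma_k\bm\Delta_k^\top\bm e_k/v_{k+1}]\le0$. Also,
\[
\gamma_k^2\|\bm e_k\|^2/v_{k+1}^2\le\varrho\,(1/v_k-1/v_{k+1}).
\]
Hence $\|\bm\Delta_k\|^2+\varrho/v_k$ is a nonnegative supermartingale. By
\eqref{eq:ville}, the event $\mathcal E:=\{\sup_k\|\bm\Delta_k\|\le2\}$ fails
with probability at most $(1+\varrho)/4$.

Next, the error is bounded from below. Set $w_k:=\gamma_kv_{k+1}^{-3/4}$,
choose an $\mathcal F_k$-measurable unit vector $\bm u_k$ with
$\bm u_k^\top\bm\Delta_k=\|\bm\Delta_k\|$, and define
\[
\eta_k:=w_k\bigl(\|\bm\Delta_k\|/4+\bm u_k^\top\bm e_k\bigr)
\mathbf 1\{\|\bm\Delta_k\|\le2\}.
\]
Concavity gives $v_{k+1}^{1/4}\ge v_k^{1/4}+w_k/4$. Projecting
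$\bm\Delta_{k+1}$ onto $\bm u_k$ then shows that, on $\mathcal E$,
\begin{equation}\label{eq:lower}
v_{k+1}^{1/4}\|\bm\Delta_{k+1}\|\ge v_k^{1/4}\|\bm\Delta_k\|+\eta_k .
\end{equation}
Regard $w_k$ as an even function of $\bm e$, and put $h_k:=v_k^{-3/4}/c_k$.
Since $c_k\ge1$ and $v_k\le v_{k+1}\le2v_k$, we have
$w_k\le h_k\ee^{-\|\bm e\|^2/8}$ everywhere and $w_k\ge h_k/8$ on the unit
ball. For $\|\bm\Delta_k\|\le2$, symmetry and \eqref{eq:choice} give
\begin{align*}
\|\E_k[w_k\bm e_k]\|
&=\Bigl\|\int w_k\bm e\,[f(\bm e+\bm\Delta_k)-f(\bm e)]\,d\bm e\Bigr\|\\
&\le h_kJ\|\bm\Delta_k\|\le\tfrac14\|\bm\Delta_k\|\,\E_kw_k .
\end{align*}
Thus $\E_k\eta_k\ge0$. Moreover,
\[
\sum_k\eta_k^2\le\varrho\sum_k\gamma_kv_{k+1}^{-3/2}
\le\varrho\int_1^\infty v^{-3/2}\,dv=2\varrho .
\]
The martingale $Z_N:=\sum_{k<N}(\eta_k-\E_k\eta_k)$ therefore has
$\E Z_N^2\le2\varrho$. The Kolmogorov--Doob inequality \cite{hall1980} gives
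\[
\Pr\Bigl(\sup_N|Z_N|>\tfrac12\Bigr)\le4\sup_N\E Z_N^2\le8\varrho .
\]
Sum \eqref{eq:lower} from $v_0^{1/4}\|\bm\Delta_0\|=1$ and use $v_N\le N+1$.
With probability at least $1-(1+\varrho)/4-8\varrho>0.54$, the event
$\mathcal E$ occurs and $\|\bm\Delta_N\|\ge\frac12(N+1)^{-1/4}$ for all $N$.

Finally, on $\mathcal E$ we have
$\E_k\gamma_k\ge\nu/[1+\ee^{1/2}p/(1-p)]$ for every $k$. Averages of bounded
martingale differences tend to zero almost surely \cite{hall1980}. Applying
this to $\gamma_k-\E_k\gamma_k$, and using $v_k\ge1$, gives
$\inf_kv_k/(k+1)>0$ almost surely on $\mathcal E$. For a sufficiently small
constant $\alpha>0$, condition \eqref{eq:pe} and the lower bound therefore
hold together, at all times, with probability greater than $1/2$.
\end{IEEEproof}

\end{document}
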